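# THE COST OF DATA-INDEPENDENT LEGENDRE–FENCHEL TRANSFORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast Legendre transform of Brenier and Corrias imitates the fast Fourier transform and costs $O(N\log N)$ operations, but its sequence of operations depends on the data. We prove that this dependence cannot be removed at the same cost among schemes built from maxima and additions of constants. On a uniform one-dimensional grid of $N$ points, with $N$ large, every such fixed scheme needs at least $N(\log N)^{1+\varepsilon}$ operations, where $\varepsilon>0$ is an absolute constant. This holds even if the scheme is only required to be second-order accurate on convex quadratic data. Conversely, we construct an exact fixed scheme with $N(\log N)^{2+o(1)}$ operations. An application to the Hopf–Lax formula is given.

**Key words.** Legendre–Fenchel transform, max-plus algebra, lower bounds, Hamilton–Jacobi equation

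**AMS subject classifications.** Primary, 65Y20, 68Q17; Secondary, 26B25, 15A80, 49L25

## 1. Introduction

The Legendre–Fenchel transform is the counterpart of the Fourier transform when sums are replaced by maxima and products by sums. Its discrete version on $I_N:=\{1/N,\dots,1\}$ is

$$u_N^*(y):=\max_{x\in I_N}\{xy-u(x)\},\qquad y\in I_N. \tag{1.1}$$

The algorithm of Brenier [Br], analyzed by Corrias [C], computes (1.1) in $O(N\log N)$ operations by separating even and odd nodes. Lucet [L] later obtained linear cost, which also follows from matrix searching [AKMSW]. All these algorithms use earlier comparisons to decide which ones to make next. The fast Fourier transform, in contrast, is a fixed product of sparse matrices.

We ask whether (1.1) has a true analogue of that factorization: a fixed list of maxima and additions of constants, which we call a *scheme*. Let $T(N)$ be the least size of a scheme for (1.1). We prove that, for large $N$,

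$$N(\log N)^{1+\varepsilon}\le T(N)\le N(\log N)^2\,2^{O(\log^*N)}, \tag{1.2}$$

where $\log^*$ is the iterated logarithm. Thus no scheme attains the cost given in [C], although one comes within about a logarithm of it. The lower bound allows errors $O(N^{-2})$, the order of accuracy in [C, Thm. 2.3(iii)]. Our $\varepsilon$ is very small, and we do not determine the exact exponent.

Schemes are the linear case of tropical circuits (see [J]). They are also the acyclic networks that represent the quadratic cost in optimal transport. The smallest such networks that we know in the literature have $dN^{d+1}$ arcs in dimension $d$, hence $N^2$ for $d=1$ [ABGV], [JP]. In the other direction, the path counting of Pippenger and Valiant [PV] adapts to give $\Omega(N\log N)$, and we know of no earlier bound beyond it. Our proof uses instead the fact that a Lipschitz function is almost affine at most scales (see [D], [JKRW]).

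Section 2 describes the schemes and proves the upper bound. The lower bound, which is the main result, is proved in §3. Hamilton–Jacobi equations and higher dimensions are considered in §4. The letter $C$ denotes absolute constants, and $[N]:=\{1,\dots,N\}$.

## 2. Construction of a fast scheme

**2.1. Description of the schemes.** A *scheme* is a finite acyclic directed graph with real edge weights and with distinguished inputs and outputs. Inputs have no incoming edges and receive the data $f(x)$. Every other node receives the maximum, over its incoming edges, of the value at the tail plus the weight. The *size* is the number of edges. The output $y$ equals

$$\max_x\{f(x)+c(x,y)\},$$

where the *kernel* $c(x,y)$ is the greatest weight of a path from $x$ to $y$, or $-\infty$ if there is none.

If $f(x)=-N^2u(x/N)$, then $N^2u_N^*(y/N)=\max_x\{f(x)+xy\}$. So $T(N)$ is the least size of a scheme with kernel $xy$ on $[N]^2$. We may rescale the weights, reverse the order of the inputs, and add an edge at each input and output. Hence:

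$(*)$ Any kernel $\lambda xy+g_1(x)+g_2(y)$, $\lambda\ne0$, on two arithmetic progressions of at most $N$ terms has a scheme of size at most $T(N)+2N$.

**2.2. The upper bound.**

THEOREM 2.1. *It holds that $T(N)\le N(\log N)^2\,2^{O(\log^*N)}$.*

The construction lets many optimal paths share one subnetwork, as is done for parametric shortest paths [MS]. Its final recursion has the form familiar from [F].

An *$M$-periodic* scheme has inputs and outputs indexed by $\mathbb Z/M\mathbb Z$, with no edge leaving an output. We regard its kernel as a function on $\mathbb Z^2$. The kernel is *admissible* if $c(x,y)\le(y-x)^2$ everywhere, and it *covers* $(x,y)$ if equality holds there. Schemes placed in parallel, with common inputs and outputs, yield the maximum of their kernels.

LEMMA 2.2. *Let $c$ be admissible and $m$-periodic, and let $m$ divide $M$. Let $s:\mathbb R\to\mathbb R$ be $M$-periodic, $\frac12$-Lipschitz and of mean zero, and let $\psi'=2s$. Consider an $M$-periodic family of intervals at mutual distance at least $\Delta>0$. Suppose that $s$ and a function $z$ are integer constants on each interval, that $z(x+M)\equiv z(x)\pmod m$, and that*

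$$c(x-z(x),x'-z(x'))\le\Delta^2/2$$

*for integers $x,x'$ in different intervals. For integers $x,x'$ in the union of the intervals set*

$$\tilde c(x,x'+s(x')):=-\psi(x)+c(x-z(x),x'-z(x'))+\psi(x')+s(x')^2, \tag{2.1}$$

*and set $\tilde c:=-\infty$ elsewhere. Then $\tilde c$ is admissible and $M$-periodic. It covers $(x,x'+s(x'))$ whenever $x,x'$ lie in the same interval and $c$ covers $(x-z(x),x'-z(x'))$.*

*Proof.* The map $x'\mapsto x'+s(x')$ is injective and $\psi$ is periodic, so $\tilde c$ is well defined and periodic. Put $h=x'-x$.

If $x,x'$ lie in one interval, then $\psi(x')-\psi(x)=2s(x')h$ and the term $c$ is at most $h^2$. Otherwise $\psi(x')-\psi(x)\le2s(x')h+h^2/2$ and the term $c$ is at most $h^2/2$. In both cases (2.1) is at most $(h+s(x'))^2$, with equality in the case stated. □

A scheme for $\tilde c$ is obtained from one for $c$ by adding at most $2M$ edges.

*Proof of Theorem* 2.1. Fix a multiple $K$ of 64. Let $S_j$ be the least size of an admissible $K^j$-periodic scheme covering

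$$\mathcal B_j:=\{(x,y):\ |y-x|\le K^{j-1},\ \operatorname{dist}(x,\tfrac12K^j\mathbb Z)\ge4K^{j-1}\}.$$

Direct edges give $S_1\le3K$. For $j\ge2$ put $M=K^j$, $m=K^{j-1}$, $a=K^{j-2}$, and let $c$ be the kernel of an optimal scheme for $\mathcal B_{j-1}$. Periodicity and admissibility give $c\le m^2/4$. Let $\Sigma$ be the set of the $K$ odd multiples of $a$ in $(-m,m)$.

*Main copies.* Let $I_+=[2m,M/2-2m]$ and $I_-=I_++M/2$. For each $ra\in\Sigma$ let $s_r=\pm ra$ on $I_\pm+M\mathbb Z$, interpolated linearly in between. Apply Lemma 2.2 with $z=16s_r$, $\Delta=4m$ and $\psi_r=r\psi_1$. Retain only the outputs in $J_+=[3m,M/2-3m]$ and $J_-=J_++M/2$.

Given $(x,y)\in\mathcal B_j$, choose $\sigma\in\Sigma$ with $|y-x-\sigma|\le a$. The copy with $s_r(x)=\sigma$ covers $(x,y)$ unless

$$|x-16\sigma-qm/2|<4a\quad\text{for some }q\in\mathbb Z. \tag{2.2}$$

The connections to these $K$ copies can be shared. Fix a sign and a residue class modulo $m$. All $x\in I_\pm$ in that class are joined to the same input of copy $r$, with weight $-r\psi_1(x)$, and $\psi_1$ is affine on $I_\pm$. By $(*)$, these connections for all $r$ together need at most $T(K)+2K$ edges. The same holds for the outputs $y\in J_\pm$ in one class, where the weight is $r\psi_1(y\mp ra)+r^2a^2$. All the connections therefore cost at most $4m(T(K)+2K)$.

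*Remaining pairs.* For each $\sigma\in\Sigma$ let $s=\sigma$ on $[16\sigma-5a,16\sigma+5a]+64m\mathbb Z$, and interpolate linearly. This function is odd, $M$-periodic and $\frac12$-Lipschitz. The intervals are at distance at least $\Delta=22a$.

On the interval with center $x_0$ put $z=x_0-m/4$. Both arguments of $c$ in (2.1) are then within $5a$ of $m/4$, so $c\le100a^2\le\Delta^2/2$ there, and Lemma 2.2 applies. Since $m/4-4a\ge4a$, the resulting scheme covers the pairs (2.2) with $128\mid q$. Its 128 translates by multiples of $m/2$ cover all of them.

As $T(K)\ge K$, we have obtained

$$S_j\le(K+128)S_{j-1}+CK^{j-1}T(K).$$

Hence $S_{n+1}\le CnK^nT(K)$ for $1\le n\le K$.

Given a large $N$, let $n$ be maximal with $n^n\le N$, and let $K$ be the least multiple of 64 with $K^n\ge N$. Then $n\le K\le Cn\le\log N$ and $K^n\le e^{64}N$. The set $\mathcal B_{n+1}$ contains a diagonal translate of $[N]^2$. The operations used for $(*)$ turn the kernel $(y-x)^2$ there into $xy$, so $T(N)\le CNnT(K)$. Since $n\log K\le C\log N$,

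$$\frac{T(N)}{N\log^2N}\le C\,\frac{T(K)}{K\log^2K}.$$

Iterating proves the theorem. □

*Remark* 2.3. The theorem does not extend to arbitrary grids. Every entry of a kernel is a sum of edge weights. If the products $x_iy_j$ are linearly independent over $\mathbb Q$, then $N^2$ edges are needed.

## 3. The lower bound

A scheme is *$\delta$-accurate* if, for every polynomial $u$ of degree at most two with $0\le u''\le1$, its outputs on the data $f(x)=-N^2u(x/N)$ are within $\delta$ of $N^2u_N^*(y/N)$. This corresponds to an error $\delta N^{-2}$ in (1.1).

THEOREM 3.1. *There is an absolute constant $\varepsilon>0$ such that, for every $\delta\ge0$ and every $N\ge N_0(\delta)$, each $\delta$-accurate scheme has size $S\ge N(\log N)^{1+\varepsilon}$.*

We attach a convex function to each node. Along an optimal path its curvature decreases from 1 to nearly 0 on each of about $\log N$ scales. If the coarse scales finish this decrease before the fine ones start, or conversely, then few paths can share the node. Otherwise many scales must decrease in two separate stages. Iterating this alternative gives a power of $\log N$.

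We assume $\delta\ge1$ and $N$ large. Let $L$ be the largest power of two with $4^L\le N/8$, and put $\ell=\log_2L$. Then $L$ is comparable to $\log N$, and we may assume $S\le NL^2$.

The *scales* are the integers $L,\dots,2L-1$; smaller scales are called *finer*. A statement holds *on* a set $W$ of scales if it holds whenever $2^k\le|h|\le2^{k+1}$ with $k\in W$. A *window* is a dyadic interval of scales.

**3.1. Curvature profiles.** Test the scheme with $f(x)=-xy$ and with $f(x)=-xy-(x-x_0)^2/2$, where $x_0,y\in[N]$. In both cases the exact output at $y$ is zero. It follows that $c(x,y)\le xy+\delta$ everywhere. It also follows that within $2\sqrt\delta$ of every $x_0$ there is an $x$ with

$$c(x,y)\ge xy-\delta. \tag{3.1}$$

Let $\mathcal P$ be the set of pairs satisfying (3.1) with $N/4\le x\le3N/4$. Then $|\mathcal P|\ge N^2/C_\delta$. For each $p=(x,y)\in\mathcal P$ fix a path $v_0,\dots,v_n$ of greatest weight from $x$ to $y$. We call $t=x-y$ the *position* of $p$.

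Let $c_v(x)$ be the greatest weight of a path from $x$ to a node $v$. Let $\varphi_v$ be the convex envelope of $-c_v$, and consider its Moreau envelope

$$F_v(s):=\min_\xi\{\varphi_v(\xi)+(s-\xi)^2/2\}.$$

It is convex with a 1-Lipschitz derivative [M]. For any such function $F$ put

$$\Theta_t(h):=\frac{2}{h^2}\big(F(t+h)-F(t)-hF'(t)\big)\in[0,1].$$

The *profile* of $p$ at *time* $j$ is $\theta_j(h):=2q_j(h)/h^2$, where

$$q_j(h):=F_{v_j}(t+h)+c_{v_j}(x)-y^2/2+yh.$$

LEMMA 3.2. *On all scales the following hold.*

(i) *$1=\theta_0\ge\theta_1\ge\dots\ge\theta_n$ and $|\theta_n|\le1/2$.*

(ii) *$\theta_j$ is within $C_\delta2^{-L}$ of the function $\Theta_t$ of $F_{v_j}$. At most $C_\delta$ pairs with a given position pass through a given node.*

(iii) *If $E_e$ is the set of positions of the pairs using the edge $e=v_{j-1}v_j$, then*

$$\theta_{j-1}(h)-\theta_j(h)\le\big(\operatorname{dist}(t+h,E_e)+2\sqrt\delta\big)^2/h^2.$$

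*Proof.* Let $v=v_j$. Follow a path from $x'$ to $v$ by the rest of the path of $p$. This gives $c_v(x')-c_v(x)\le y(x'-x)+2\delta$. Hence

$$\varphi_v(\xi)\ge-c_v(x)-y(\xi-x)-2\delta,\qquad\varphi_v(x)\le-c_v(x),$$

and so $-2\delta\le q_j(h)\le h^2/2$ for all real $h$. Since $q_j''\le1$, we get $|q_j(0)|\le2\delta$ and $|q_j'(0)|=|F_v'(t)+y|\le2\sqrt\delta$. This proves (ii).

If $e=v_{j-1}v_j$ has weight $w_e$, then $D:=F_{v_{j-1}}-w_e-F_{v_j}\ge0$ and $q_{j-1}(h)-q_j(h)=D(t+h)$. Thus the profiles decrease, and $D\le2\delta$ on $E_e$. Since $D\ge0$ and $|D''|\le1$, also $|D'|\le2\sqrt\delta$ on $E_e$. Taylor's formula gives (iii).

Clearly $q_0=h^2/2$. Applying (3.1) near $x_0=1$ and $x_0=N$ gives $\varphi_{v_n}(\xi)\le-\xi y+\delta$ on $[N/8,7N/8]$. The choice $\xi=x+h$ then gives $q_n(h)\le2\delta$, which completes (i). □

**3.2. Two estimates for convex functions.** Here $F$ is any convex function with a 1-Lipschitz derivative.

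A set $X\subset\mathbb R$ is *$\tau$-thin on $[k',k]$* if, in each dyadic interval of length $2^k$, it meets at most a fraction $\tau$ of the dyadic intervals of length $2^{k'}$. Thinness multiplies: if $X$ is $\tau_\nu$-thin on pairwise disjoint ranges of scales not exceeding $k$, then it contains at most $2^k\prod\tau_\nu$ integers in each dyadic interval of length $2^k$.

We use the following comparison. Let $|t-t'|\le2^{k-2}$. Suppose that $a_t\le\Theta_t\le a_t+w$ on three quarters of $[2^k,2^{k+1}]$ in measure, and likewise for $t'$. Then

$$|a_t-a_{t'}|\le Cw,\qquad|F'(t')-F'(t)-a_t(t'-t)|\le Cw2^k. \tag{3.2}$$

Indeed, consider the parabolas tangent to $F$ at $t$ and $t'$ with second derivatives $a_t$ and $a_{t'}$. They differ by at most $2w4^k$ on a set of measure at least $2^k/4$ lying within $3\cdot2^k$ of $t$. Lagrange interpolation at three well-separated points of this set gives (3.2).

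A function $\theta$ has a *$(w,K)$-escape on $[k',k]$* if either $\theta$ or $1-\theta$, for some $a$,

- is at least $a$ on the scales $[k',k]$;
- is at most $a+w$ on three quarters of $[2^k,2^{k+1}]$;
- is at least $a+Kw$ for $r\le|h|\le Kr$, for some $r\ge2^{k'}$ with $Kr\le2^{k+1}$.

LEMMA 3.3. *For $w>0$ and $K\ge2$, the set of $t$ for which $\Theta_t$ has a $(w,K)$-escape on $[k',k]$ is $C/K$-thin on $[k',k]$.*

*Proof.* Replacing $F(s)$ by $s^2/2-F(s)$ exchanges $\Theta$ and $1-\Theta$, so we treat only $\Theta$. Let $E$ be a $2^{k'}$-separated set of such points in an interval of length $2^{k-2}$, with parameters $a_t,r_t$. It suffices to show that $|E|\le C2^{k-k'}/K$.

Put $a=\min_Ea_t$ and $f(s)=F'(s)-as$. For distinct $t,t'\in E$,

$$\frac{f(t')-f(t)}{t'-t}=\frac{\Theta_t(t'-t)+\Theta_{t'}(t-t')}2-a\ge0. \tag{3.3}$$

By (3.2), the total increase of $f$ on $E$ is at most $Cw2^k$. Recall that a finite family of intervals has a subfamily with the same union and overlap at most two.

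First consider the $t\in E$ for which some $t'\in E$ has $r_t\le|t'-t|\le Kr_t$. The quotient (3.3) is then at least $Kw/2$. So these points are covered by intervals of length at least $2^{k'}$ and of total length at most $C2^k/K$. This gives the required bound for their number.

For any other $t$, the interval $[t-Kr_t,t+Kr_t]$ contains at most $3r_t2^{-k'}$ points of $E$. A subfamily of these intervals with overlap at most two has total length at most $C2^k$. This gives the bound again. □

LEMMA 3.4. *Let $0<\gamma\le4$, $0<\rho<1$ and $n\ge2$. Divide $[k',k]$ into blocks of $J$ consecutive scales, where $2^J\gamma\rho$ exceeds a suitable absolute constant. Consider the $t$ for which $\Theta_t$ has oscillation at most $\gamma$ on $[k',k]$, and oscillation greater than $\rho\gamma$ on at least $n$ blocks. These points form a $C/(\rho^2n)$-thin set on $[k',k]$.*

*Proof.* Put $r=2^{k'}$. Let $E$ be an $r$-separated set of such points in an interval of length $2^{k-2}$, and put $d(s)=\operatorname{dist}(s,E)$. By (3.2) there is $a\in[0,1]$ such that the function $H(s)=(F(s)-as^2/2)/\gamma$ satisfies $|\Theta^H_t|\le C$ on $[k',k]$ for all $t\in E$. Also $|\Theta_t^H(h)|\le1/\gamma$ for every $h$.

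Let $\tilde H$ be the piecewise cubic Hermite interpolant of $H$ on $E$, extended affinely, and let $g=\tilde H''$. For consecutive points $t,t'$ of $E$, the values of $g$ at the ends of $[t,t']$ satisfy

$$2g(t)+g(t')=3\Theta^H_t(t'-t),\qquad g(t)+2g(t')=3\Theta^H_{t'}(t-t').$$

Hence $|g|\le C$ and $\|g\|_2^2\le C2^k$. Expanding at the nearest point of $E$, we obtain

$$|H-\tilde H|(s)\le Cd(s)^2+Cr^2/\gamma\qquad\text{if }d(s)\le2^{k+1}.$$

Let $t\in E$, and let $B$ be a block, other than the finest, on which $\Theta_t^H$ oscillates by more than $\rho$. By the last estimate, one of the following holds:

(a) $d(t+h)\ge\sqrt\rho\,|h|/C$ for some $h$ on $B$;

(b) $\Theta_t^{\tilde H}$ oscillates by more than $\rho/2$ on $B$.

In case (a), since $d$ is 1-Lipschitz, the integral of $d(t+h)^2|h|^{-3}$ over the $h$ on $B$ is at least $\rho^{3/2}/C$. The separation of $E$ gives

$$d(s)^2\sum_{t\in E,\ |s-t|\ge r}|s-t|^{-3}\le C/r.$$

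Integrating over the $s$ within $2^{k+1}$ of $E$ shows that (a) holds for at most $C\rho^{-3/2}2^k/r$ pairs $(t,B)$.

In case (b), write the range of $B$ as $h_1\le|h|\le h_2$ and use

$$\Theta_t^{\tilde H}(h)=\int_0^12(1-\sigma)g(t+\sigma h)\,d\sigma.$$

Let $g_\lambda$ be the convolution of $g$ with the Gaussian of standard deviation $\lambda$, and let $\rho'$ be a small absolute multiple of $\rho$. Replacing $g$ by $g_{\rho'h_1}$ changes the integral by at most $C\rho'$, because its kernel has total variation at most $C/h_1$. The function $g_{h_2/\rho'}$ varies by at most $C\rho'$ on $[t-h_2,t+h_2]$. Therefore the Hardy–Littlewood maximal function of

$$g_B:=g_{\rho'h_1}-g_{h_2/\rho'}$$

is at least $\rho/C$ on $[t,t+r)$.

The intervals $[\rho'h_1,h_2/\rho']$ overlap at most three times. Hence the Fourier multipliers defining the $g_B$, which lie in $[0,1]$, have sum at most 3, and $\sum_B\|g_B\|_2^2\le3\|g\|_2^2$. By the $L^2$ maximal inequality, (b) holds for at most $C\rho^{-2}2^k/r$ pairs $(t,B)$.

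Thus $(n-1)|E|\le C\rho^{-2}2^k/r$, which proves the lemma. □

**3.3. Counting the paths.** Fix a large absolute power of two $R_0$, and define $\beta$ by

$$R_0^{44\beta}=1.1.$$

We may assume $44\beta\le1/100$. Since $\beta$ has order $1/\log R_0$, it dominates every fixed negative power of $R_0$. A *width* is a power of two in $[1/L,2]$.

The thresholds used below are at least $L^{-3}$. By Lemma 3.2(ii), we can therefore apply Lemmas 3.3 and 3.4 to the profiles at a given node, after replacing $(w,K)$ by $(2w,K/2)$ and $(\gamma,\rho)$ by $(2\gamma,\rho/4)$.

For every window $V$ choose a scale $\xi(V)\in V$, uniformly and independently. The same choice serves all pairs. A *list at scale $k$* consists of

- windows $U_1\supsetneq V_1\supsetneq\dots\supsetneq U_m\supsetneq V_m\ni k$;
- widths $\gamma_1\ge\dots\ge\gamma_m$;
- powers of two $K_\nu\in[R_0^2,L]$.

We require the ranges $[\min U_\nu,\xi(V_\nu)]$ to be disjoint and not to exceed $k$. The list is *valid* for $\theta$ if $\theta$ has a $(4\gamma_\nu/K_\nu^2,K_\nu)$-escape on the $\nu$th range for every $\nu$. Its *value* is $\prod K_\nu^{1/2}$, and the empty list has value 1. Let $G_k(\theta)$ be the greatest value of a valid list, and set

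$$Z(p):=\sum_{j=1}^n\sum_k\big(G_k(\theta_{j-1})+G_k(\theta_j)\big)\,2^{-k}\int_{2^k}^{2^{k+1}}\big(\theta_{j-1}(h)-\theta_j(h)\big)^{1/\ell}dh.$$

PROPOSITION 3.5. *For every choice of $\xi$,*

$$\sum_{p\in\mathcal P}Z(p)\le C_\delta\,SN\ell\,L^{\beta/8}.$$

*Proof.* Fix a node and a dyadic interval of length $2^k$, and sum $G_k$ over the pairs through that node with position in that interval. By Lemma 3.3, a given list is valid for at most $C_\delta2^k\prod(C/K_\nu)$ of them. There are at most $\binom{\ell+1}{2m}$ choices of windows and $\binom{2\ell+1}{m}$ choices of widths. Summing also over the $K_\nu$, and writing $z^3=C/R_0$, we obtain the bound

$$C_\delta2^k\sum_m\binom{\ell+1}{2m}\binom{2\ell+1}{m}z^{3m}\le C_\delta2^k(1+z)^{3\ell+2}\le C_\delta2^kL^{\beta/8}. \tag{3.4}$$

Now fix an edge $e$, substitute $s=t+h$, and put $d(s)=\operatorname{dist}(s,E_e)+2\sqrt\delta$. By Lemma 3.2(iii) and (3.4), the contribution of $e$ is at most

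$$C_\delta L^{\beta/8}\int_{-2N}^{2N}\ \sum_{k:\,2^{k+2}\ge d(s)}\big(d(s)2^{-k}\big)^{2/\ell}ds\le C_\delta L^{\beta/8}N\ell.$$

Summing over the edges completes the proof. □

A *rough chain* for $\theta$ consists of widths $\gamma_1\ge\gamma_2\ge\cdots$ and windows $U_1\supsetneq B_1\supseteq U_2\supsetneq B_2\supseteq\cdots$ of length at least $\sqrt L$, subject to two conditions:

- $|U_\nu|/|B_\nu|=R_\nu^{22}$, where $R_\nu\ge R_0$ is a power of two;
- $\theta$ oscillates by at most $\gamma_\nu$ on $U_\nu$, and by more than $\gamma_\nu R_\nu^{-5}$ on more than 1% of the subwindows of $U_\nu$ of length $|B_\nu|$.

PROPOSITION 3.6. *At least half of the pairs in $\mathcal P$ have both of the following properties.*

(i) *No step satisfies $\theta_{j-1}-\theta_j\ge L^{-2}$ on a whole window of length at least $\sqrt L$.*

(ii) *Every rough chain for every $\theta_j$ satisfies $\prod R_\nu^{66}\le L^{\beta/8}$.*

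*Proof.* Fix an edge and a window $[k',k'+J-1]$ with $J\ge\sqrt L$. By Lemma 3.2(iii), two positions violating (i) there cannot be at a distance in $[2^{k'},2^{k'+J}]$. So there are at most $CN2^{-J}$ such positions. In total, (i) fails for at most $C_\delta SLN2^{-\sqrt L}=o(N^2)$ pairs.

For (ii), fix a node and the windows and widths of a chain. Divide $U_\nu$ into $R^{11}$ groups of $R^{11}$ consecutive subwindows, where $R=R_\nu$. If the chain is rough, at least $R^{11}/200$ groups each contain at least $R^{11}/200$ oscillating subwindows. By Lemma 3.4, each such group confines the position to a $C/R$-thin set.

Discard the group containing $B_\nu$. The remaining groups, for all $\nu$, are pairwise disjoint. Summing over the possible sets of groups, the index $\nu$ contributes a factor at most

$$2^{R^{11}}(C/R)^{R^{11}/200-1}\le2^{-R^{11}}$$

to the proportion of positions.

There are at most $8L^5$ choices of windows and widths: choose a scale in the last window, two sets of lengths, and a monotone sequence of widths. Thus at most $C_\delta SNL^5L^{-8}=o(N^2)$ pairs have a rough chain with $\sum R_\nu^{11}\ge8\ell$. For every other chain,

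$$66\sum\log_2R_\nu\le528\,\ell\,R_0^{-11}\log_2R_0\le\beta\ell/8.\qquad\square$$

**3.4. Decomposition of a path.**

PROPOSITION 3.7. *If $p$ has the two properties of Proposition 3.6, then*

$$\mathbb E\,Z(p)\ge L^{1+3\beta/8}/C.$$

*Proof.* A *task* consists of a window $W$ with $|W|\ge\sqrt L$, times $i<i'$, levels $\lambda^+>\lambda^-$, a width $\gamma$, and a power of two $R\in[R_0,L]$, such that

$$\theta_i\ge\lambda^+\ \text{ and }\ \theta_{i'}\le\lambda^-\ \text{ on }W,\qquad\lambda^+-\lambda^-\ge\gamma/R,\qquad\max_W\theta_i-\min_W\theta_{i'}\le\gamma.$$

A task is either *plain*, in which case we put $K=1$, or *armed*. An armed task comes with a power of two $K\in[R_0^2,R]$, a window $U^0\supsetneq W$, and a level $a^0$ with $\lambda^+\le a^0+4\gamma/K^2$. At all times $j\in[i,i']$ we require that

- $\theta_j\ge a^0$ on $U^0$;
- $\theta_j\ge a^0+4\gamma/K$ on a window of length at least $\sqrt L$ that lies in $U^0$ and is finer than $W$.

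Consequently, for $k\in W$ and $j\in[i,i']$:

$(**)$ If $\theta_j\le\lambda^+$ on three quarters of $[2^k,2^{k+1}]$, then $\theta_j$ has a $(4\gamma/K^2,K)$-escape on $[\min U^0,k]$.

The mirror image of an armed task, obtained by replacing $\theta$ by $1-\theta$ and reversing time, is also called armed. It is always treated by the mirror image of the argument given.

Each task carries a number $r\ge1$ and a list of value $g$ that is valid at all its times. The windows of the list strictly contain $W$, and its ranges are finer than $W$. For an armed task the same holds with $U^0$ in place of $W$. The widths of the list are at least $\gamma$. The *potential* of the task is

$$\Phi:=|W|^{1+\beta}R^{-1/100}K^{1/4}\,g\,r.$$

We start from the plain task consisting of all scales and all times, with $\lambda^+=1$, $\lambda^-=1/2$, $\gamma=2$, $R=R_0$, $r=1$ and the empty list. A task is *terminal* if $|W|<R^{44}\sqrt L$.

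We replace every nonterminal task by children whose expected total potential is at least $\Phi$. The children occupy disjoint subsets of the parent's set of (scale, step) pairs. They inherit $r$ and the list unless otherwise stated. Put

$$A=R^{22},\qquad\eta=\gamma R^{-5},\qquad\zeta=\gamma R^{-4},\qquad\mu=(\lambda^++\lambda^-)/2.$$

The *blocks* of a window are its $A$ equal subwindows. A block is *flat* at time $j$ if $\theta_j$ oscillates by at most $\eta$ on it. A time is *rough for $U$* if more than 1% of the blocks of $U$ are not flat.

*Step 1: a decrease during rough times.* Suppose there exist a window $U$, equal to $W$ or to a block of $W$, a block $B$ of $U$, times $j<j'$ in $[i,i']$, and a level $\lambda\in[\lambda^-+\eta,\lambda^+]$ such that

- all times strictly between $j$ and $j'$ are rough for $U$;
- $\theta_j\ge\lambda$ and $\theta_{j'}\le\lambda-\eta$ on $B$.

We then create a single child on $B$, with times $j,j'$, levels $\lambda,\lambda-\eta$, width $\gamma$ and parameter $R^5$. It is plain or armed as its parent is, with the same $K,U^0,a^0$. We multiply $r$ by $R^{66}$. The potential is multiplied by at least $R^{-44(1+\beta)-4/100+66}\ge1$.

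From now on we assume that Step 1 does not apply.

*Step 2: choice of three times.* Some time in $[i,i']$ is not rough for $W$. Let $i_1$ and $i_2$ be the first and the last such times. Since Step 1 does not apply to $(i,i_1)$ or to $(i_2,i')$, every block $U$ of $W$ satisfies

$$b:=\max_U\theta_{i_1}>\lambda^+-\eta,\qquad a:=\min_U\theta_{i_2}<\lambda^-+\eta.$$

At least 98% of these blocks are flat at both times. Fix such a $U$. It suffices to create children in $U$ of expected total potential at least $1.08\,\Phi/A$.

Mark $i_1$, $i_2$, and the times between them that are not rough for $U$. Take the last marked time at which $\theta\ge\mu$ on at least half of the blocks of $U$, and let $j_*$ be the next marked time. Since Step 1 does not apply, each of these blocks has $\max\theta_{j_*}>\mu-\eta$. Thus $j_*\ne i_2$, and $j_*$ is not rough for $U$.

We classify the blocks of $U$ that are flat at time $j_*$. Such a block is

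- *low* if $\theta_{j_*}<\mu+\eta$ on it, and *high* if $\theta_{j_*}>\mu-2\eta$ on it;
- *down* if $\theta_{j_*}\le a+3\zeta$ on it, and *up* if $\theta_{j_*}\ge b-3\zeta$ on it.

By the choice of $j_*$, at least $0.49A$ blocks are low and at least $0.49A$ are high. A low block is not up, a high block is not down, and an up block is high.

*Step 3: the available children.* A flat block $B$ that is not down gives a plain child with times $j_*,i_2$ and levels $\min_B\theta_{j_*}$ and $a+\eta$. The difference of these levels is at least $\zeta$, and the range of values exceeds it by at most $2\eta$. We take as width the least power of two bounding the range, and we take parameter $R_0$. Symmetrically, a flat block that is not up gives a plain child with times $i_1,j_*$.

These widths lie in $[\gamma R^{-4},\gamma]$. Hence the inequality $\gamma\ge|W|/L$ is preserved throughout the construction.

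A down block that is coarser than some high block gives an armed child with

$$\text{times }i_1,j_*,\qquad\text{levels }a+4\zeta,\ a+3\zeta,\qquad\text{width }\gamma,\qquad\text{parameter }R^4,$$

and with $(K,U^0,a^0)$ replaced by $(R^2,U,a)$. The requirements hold because the profiles decrease and $\mu-2\eta\ge a+4\gamma R^{-2}$. The parent has $K\le R$, so $A/4$ such children have total potential at least

$$\tfrac14R^{-44\beta-3/100+1/4}\,\Phi/A\ge2\Phi/A. \tag{3.5}$$

For plain children we use

$$R^{-44\beta}(R/R_0)^{1/100}\ge R_0^{-44\beta}=1/1.1. \tag{3.6}$$

*Step 4: plain parent.* Suppose that at least $A/5$ flat blocks are neither up nor down. Every flat block gives one plain child, and these give two. There are at least $1.19A$ children, so by (3.6) their total potential is at least $1.08\,\Phi/A$.

Otherwise at least $0.29A$ blocks are down and at least $0.29A$ are up. Consider the finest of all these blocks. If it is up, every down block gives an armed child. If it is down, every up block gives the mirror image of one. In both cases (3.5) applies.

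*Step 5: armed parent.* Let $\mathcal F$ consist of the $\lceil A/10\rceil$ finest low blocks. Let $\mathcal Q$ consist of the flat blocks coarser than all of $\mathcal F$.

Suppose that fewer than $A/10$ blocks of $\mathcal Q$ fail to be down. Then $\mathcal Q$ contains at least $A/4$ down blocks. Moreover, some high block is not in $\mathcal Q$ and is therefore finer than all of them. We create the armed children and use (3.5).

Otherwise at least $A/10$ blocks of $\mathcal Q$ give plain children with times $j_*,i_2$. We create them if $\xi(U)$ lies in a block of $\mathcal F$, and we create no children in $U$ if it does not. The first event has conditional probability at least $1/10$, since the ancestors used $\xi$ only on larger windows.

When it occurs, $(**)$ gives an escape on $[\min U^0,\xi(U)]$ at all times in $[j_*,i_2]$. This range is finer than the children. We append $(U^0,U,\gamma,K)$ to their list, which multiplies $g$ by $K^{1/2}$. By (3.6), the expected total potential is at least

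$$\frac{K^{1/4}}{110}\cdot\frac{\Phi}{A}\ge\frac{2\Phi}{A}.$$

*Step 6: terminal tasks.* The windows shrink, so the process ends, and

$$\mathbb E\sum_{\text{terminal}}\Phi\ge L^{1+\beta}/C. \tag{3.7}$$

Every task has $\lambda^+-\lambda^-\ge L^{-2}$. By Proposition 3.6(i), a terminal task therefore has a time strictly between $i$ and $i'$. At that time, the applications of Step 1 among its ancestors form a rough chain. Proposition 3.6(ii) gives $r\le L^{\beta/8}$. Also $|W|^\beta R^{-1/100}\le L^{\beta/2}$ for a terminal task. Hence

$$\Phi\le L^{5\beta/8}\,|W|\,gK^{1/4}. \tag{3.8}$$

Fix $k\in W$. Let $j_0$ be the last time in $[i,i']$ at which $\theta>\mu$ on more than a quarter of $[2^k,2^{k+1}]$. For $j_0<j\le i'$ we have $G_k(\theta_j)\ge gK^{1/2}$. This is immediate for a plain task. For an armed task it follows from $(**)$ by appending $(U^0,\{k\},\gamma,K)$ to the list.

On that quarter, the profile decreases by at least $L^{-2}/2$ between $j_0$ and $i'$. The function $s\mapsto s^{1/\ell}$ is subadditive, and $(L^{-2}/2)^{1/\ell}\ge1/8$. So the task contributes at least $|W|\,gK^{1/2}/32$ to $Z(p)$. For a mirror-image task we use the term $G_k(\theta_{j-1})$ instead.

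Different terminal tasks use different (scale, step) pairs. The proposition now follows from (3.7) and (3.8). □

*Proof of Theorem* 3.1. Propositions 3.5–3.7 give

$$N^2L^{1+3\beta/8}\le C_\delta\,SN\ell\,L^{\beta/8}.$$

Since $L$ is comparable to $\log N$, the theorem holds with $\varepsilon=\beta/5$. □

*Remark* 3.8. For the test data of §3.1, the discrete and continuous transforms both vanish at the slope considered. So Theorem 3.1 also holds when the error is measured against the continuous transform on $[0,1]$.

## 4. Application to Hamilton–Jacobi equations

**4.1. Quadratic Hamiltonian.** For the equation $u_t+\frac12u_x^2=0$, the Hopf–Lax formula restricted to the grid is

$$u_N(x,t)=\min_{z\in I_N}\Big\{u_0(z)+\frac{(x-z)^2}{2t}\Big\},\qquad x\in I_N. \tag{4.1}$$

The method of [C, §4.2] evaluates it in $O(N\log N)$ operations. Consider instead a fixed dynamic programming recursion, in which each value is a minimum of earlier values plus constants. The intermediate grids, time steps, stencils and constants may be chosen freely.

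COROLLARY 4.1. *Fix $t>0$. For large $N$, the least size of such a recursion that computes (4.1) exactly for every $u_0$ satisfies both bounds in (1.2).*

*Proof.* After a change of sign, the recursion is a scheme with kernel $xz/t-x^2/(2t)-z^2/(2t)$. The operations used for $(*)$ are reversible, so its least size differs from $T(N)$ by at most $2N$. Apply Theorems 2.1 and 3.1, decreasing $\varepsilon$ slightly. □

**4.2. Higher dimensions.** Let $T_d(N)$ be the least size of a scheme with kernel $\mathbf x\cdot\mathbf y$ on $[N]^d\times[N]^d$. As above, it also governs the $d$-dimensional version of (4.1).

PROPOSITION 4.2. *For fixed $d$,*

$$2^{-d-1}N^d(d\log_2N-2)\le T_d(N)\le dN^d(\log N)^2\,2^{O(\log^*N)}.$$

*Proof.* Transforming one coordinate at a time gives $T_d(N)\le dN^{d-1}T(N)$.

For the lower bound we count paths as in [PV]. Split the nodes of a scheme of size $S$ so that each has at most two incoming edges. At most $S$ nodes then have an incoming edge.

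If optimal paths for $(\mathbf x,\mathbf y)$ and $(\mathbf x',\mathbf y')$ meet, exchanging their ends gives $(\mathbf x-\mathbf x')\cdot(\mathbf y-\mathbf y')\le0$. Distinct pairs through a node thus have distinct differences $\mathbf x-\mathbf y$, so there are at most $(2N)^d$ of them.

Fewer than $2^{j+1}$ paths with at most $j$ edges end at a given output. Hence at least half of the $N^{2d}$ pairs use more than $d\log_2N-2$ edges. Comparing the two counts proves the bound. □

We have not proved a lower bound beyond order $N^d\log N$ when $d\ge2$.
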